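\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}.}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Bolt-on Private SGD with Optimal Excess Risk\\ for Every Feature Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Li, Kumar, Chaudhuri, Jha and Naughton made stochastic gradient descent (SGD) $\varepsilon$-differentially private by adding noise outside an unmodified solver. For convex linear models with $m$ examples in dimension $d$, they proved excess empirical risk $O(d/(\varepsilon\sqrt m))$ after one pass, and asked whether more passes can match the bounds of Bassily, Smith and Thakurta. We give a bolt-on algorithm that goes below those bounds. If the second-moment matrix of the features has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, its excess risk after $p$ passes is
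\[
O\Big(\min_{k\ge1}\Big\{\frac{k}{\varepsilon m}+\omega\Big(\frac1k\sum_{j>k}\lambda_j\Big)\Big\}
+\frac{\ln(\varepsilon m)}{\varepsilon m}+\frac1{\sqrt{pm}}\Big),
\qquad \omega(v)=\min\{\sqrt v,\,bv\},
\]
where $b\in[1,\infty]$ is the smoothness of the loss. The algorithm knows nothing about the eigenvalues or eigenvectors in advance. We prove that, for \emph{every} spectrum, the first term is optimal up to a universal constant among $\varepsilon$-differentially private algorithms that output a linear model. For $\lambda_j\asymp j^{-s}$ the minimax risk is therefore of order $(\varepsilon m)^{-s/(s+1)}$ for smooth losses and $(\varepsilon m)^{-s/(s+2)}$ for non-smooth ones. We also obtain $(\varepsilon,\delta)$-private bounds. These are tight, including their dependence on $\delta$, under a condition that power laws satisfy.
\end{abstract}

\section{Introduction}

Data analytics systems commonly train logistic regression, support vector machines and other linear models with one heavily engineered SGD routine. Differential privacy is easiest to adopt in such a system when that routine can be left alone. Wu et al.~\cite{Wu17} showed that it can. They bounded the $L_2$-sensitivity of permutation-based SGD (PSGD) and added noise to its output. Their convergence theorem for convex losses gives excess empirical risk $O(d/(\varepsilon\sqrt m))$ under $\varepsilon$-differential privacy, with one pass over the data. They left open the analysis of multiple passes and the comparison with Bassily, Smith and Thakurta (BST14~\cite{BST14}), who attain $O(d/(\varepsilon m))$.

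Much has been learned since then. Calling SGD in a few noisy phases gives optimal worst-case rates~\cite{FKT20}, and random projection can remove the dependence on $d$ for linear models~\cite{ABGMU22,BMS22,NUZ20}. Two issues remain. (1)~Feature vectors often lie close to an unknown subspace of low dimension. The risk bounds we know that exploit this~\cite{LPA25,Li22,SSTT21} require $\delta>0$, and we know of no lower bound that applies to a general spectrum. (2)~The best projection dimension depends on the private data, so choosing it must not leak information or consume the gain in accuracy.

This paper addresses both issues. We project the features at random, as Wu et al.\ do in one of their experiments, and call PSGD as a black box a logarithmic number of times, adding noise only between calls. The projection dimension is chosen by a new private test on pilot samples. Our contributions are the following.

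\begin{itemize}
\item We bound the excess risk of a single algorithm, on every dataset and for every number of passes, in terms of the spectrum of that dataset (Theorem~\ref{thm:main}). The loss need not be smooth. When the eigenvalues decay polynomially in high dimension, the $\varepsilon$-private bound is polynomially smaller than both the BST14 bound and the bound from a projection that ignores the spectrum (Table~\ref{tab:rates}).

\item We show that adapting to an unknown spectrum costs no multiplicative logarithm (Lemma~\ref{lem:select}). The pilot size is chosen so that the fraction of the data it fails to describe is of the order of the error that privacy forces anyway.

\item We prove a matching lower bound for every spectrum under $\varepsilon$-differential privacy (Theorem~\ref{thm:lower}). It allows outputs of any norm, and algorithms that are told the spectrum. For $\delta>0$ it holds under one condition on the leading eigenvalues. In particular, it shows that the power-law rate of Li et al.~\cite{Li22} cannot be improved.
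\end{itemize}

Section~\ref{sec:prelim} collects definitions and known results. Section~\ref{sec:psgd} presents the algorithms and analyzes their privacy and convergence. Section~\ref{sec:opt} treats optimality. Section~\ref{sec:related} discusses earlier work and the origins of our techniques, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and universal. We do not optimize them.

\head{Linear Models and Convex ERM}
A dataset is $S=((x_i,y_i))_{i=1}^m$ with $x_i\in\R^d$ and $\|x_i\|\le1$. We write
\[
L_S(w)=\frac1m\sum_{i=1}^m\phi(\ip{w}{x_i},y_i),\qquad L_S^*=\min_{\|w\|\le R}L_S(w),
\]
where each $\phi(\cdot,y):\R\to\R$ is convex, $L$-Lipschitz and $\beta$-smooth. The value $\beta=\infty$ means that no smoothness is assumed. Logistic regression has $L=1$ and $\beta=1/4$, and the hinge loss has $L=1$ and $\beta=\infty$. The excess empirical risk of $w$ is $L_S(w)-L_S^*$. As in~\cite{Wu17}, the published vector may lie outside the ball of radius $R$.

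Put $b=\max\{1,\beta R/L\}$. Replacing $w$ by $w/R$ and $\phi(t,y)$ by $\phi(Rt,y)/(LR)$ gives a $1$-Lipschitz, $b$-smooth loss and radius $1$. \emph{All algorithms and proofs use this normalization.} Let
\[
\omega(v)=\min\{\sqrt v,\,bv\},\qquad \omega(0)=0 .
\]
This is a concave increasing bijection of $[0,\infty)$ with $\omega(1)=1$, and
\begin{equation}\label{eq:omega}
\sqrt z\,\omega(v)\le\omega(zv)\le z\,\omega(v)\qquad(z\ge1).
\end{equation}
It measures the cost of unbiased noise in a prediction. Indeed, the Lipschitz and smoothness bounds give
\begin{equation}\label{eq:prednoise}
\E\,\phi(t+\zeta,y)\le\phi(t,y)+\omega(\E\zeta^2)\qquad\text{whenever }\E\zeta=0 .
\end{equation}

\head{Stochastic Gradient Descent}
Let $\B\subseteq\R^k$ be closed and convex, with projection $\Pi$. Let $f_1,\dots,f_m$ be convex and $H$-smooth on $\R^k$, with gradients of norm at most $G$ on $\B$, and let $F$ be their average. The procedure $\mathsf{PSGD}(u,T,\eta)$ starts at $v_1=u\in\B$, sets $v_{t+1}=\Pi(v_t-\eta\nabla f_{i_t}(v_t))$, and returns $\frac1T\sum_{t\le T}v_t$. The sequence $i_1,i_2,\dots$ is a concatenation of independent uniform permutations of $[m]$, drawn afresh in each call. We count $m$ gradient evaluations as one pass.

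\begin{lemma}[Sensitivity~\cite{HRS16,Wu17}]\label{lem:sens}
Let $\eta\le2/H$. If two runs have the same starting point and use different losses in at most $q$ steps, then their iterates, and hence their outputs, differ by at most $2qG\eta$.
\end{lemma}

The reason is that a common step is non-expansive, while any other step increases the distance by at most $2G\eta$.

\head{Differential Privacy}
Datasets are neighboring if they differ in one example. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$ for all neighbors $S,S'$ and events $E$. The case $\delta=0$ is called $\varepsilon$-DP. The parameters add under composition. For datasets differing in $t$ examples, the inequality holds with parameters $(t\varepsilon,\,te^{t\varepsilon}\delta)$; this is group privacy~\cite{DR14}. We assume throughout that
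\[
0<\varepsilon\le1,\qquad 0\le\delta\le m^{-2},\qquad n:=\varepsilon m\ge5 .
\]
Let $\Lambda=\ln(1/\delta)\in[2\ln m,\infty]$, and define
\[
\psi(k)=\sqrt{k\min\{k,\Lambda\}},\qquad a_k=\psi(k)/n .
\]
Thus $a_k=k/(\varepsilon m)$ when $\delta=0$. In general $\sqrt z\,a_k\le a_{zk}\le z\,a_k$ for $z\ge1$.

Let $\mathsf{Noise}_k(\theta)$ be the law on $\R^k$ with density proportional to $e^{-\|\kappa\|/\theta}$ if $k\le\Lambda$, and $N(0,4\Lambda\theta^2I)$ otherwise. The second moments are $k(k+1)\theta^2$ and $4k\Lambda\theta^2$, so in both cases
\begin{equation}\label{eq:noise}
\E\|\kappa\|^2\le4\psi(k)^2\theta^2 .
\end{equation}

\begin{lemma}[Output Perturbation~\cite{BS16,CMS11}]\label{lem:op}
Fix $\theta_j,\varepsilon_j>0$ with $\sum_j\varepsilon_j\le\bar\varepsilon\le1$. Consider adaptively chosen queries with values in $\R^k$, the $j$-th having $L_2$-sensitivity at most $\varepsilon_j\theta_j$. Releasing them with independent noise from $\mathsf{Noise}_k(\theta_j)$ is $(\bar\varepsilon,\delta)$-DP.
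\end{lemma}

For $k\le\Lambda$ this is basic composition. Otherwise the releases are $\varrho$-zero-concentrated DP with $\varrho=\bar\varepsilon^2/(8\Lambda)$. This implies $(\varrho+2\sqrt{\varrho\Lambda},\delta)$-DP~\cite{BS16}, and $\varrho+2\sqrt{\varrho\Lambda}\le\bar\varepsilon$.

\head{Spectra}
A \emph{spectrum} $\blam$ is a non-increasing, non-negative sequence with sum at most $1$ and at most $\min\{d,m\}$ nonzero terms. The spectrum of $S$ consists of the eigenvalues $\lambda_j(S)$ of $\Sigma_S=\frac1m\sum_ix_ix_i^\top$, padded with zeros. The following quantity governs all our results.

\begin{definition}[Spectral Rate]
For a spectrum $\blam$ with tails $\tau_k=\sum_{j>k}\lambda_j$, let
\[
\rho(\blam)=\min_{k\in\{1,2,\dots\}}\big\{a_k+\omega(\tau_k/k)\big\}.
\]
We write $\rho(S)$ for the rate of the spectrum of $S$. An integer $k\ge1$ is \emph{sufficient} if $\omega(\tau_k/k)\le a_k$.
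\end{definition}

The first summand increases with $k$ and the second does not. Hence every integer above a sufficient one is sufficient, and
\begin{equation}\label{eq:suff}
\rho\le2a_k\ \text{ if $k$ is sufficient},\qquad \rho\ge a_k\ \text{ if it is not}.
\end{equation}

\section{Private SGD}\label{sec:psgd}

Section~\ref{sec:algs} gives the algorithms. Section~\ref{sec:analysis} proves privacy, analyzes the projection, proves convergence, and gives two extensions.

\subsection{Algorithms}\label{sec:algs}

Table~\ref{tab:notation} lists the parameters. For $B\succeq0$ and $\nu>0$, let
\[
D_\nu(B)=\tr\big(B(B+\nu I)^{-1}\big)
\]
be the effective dimension familiar from ridge regression. Algorithm~\ref{alg:select} doubles a candidate dimension until a noisy effective dimension, measured on a fresh pilot sample, is small enough. Algorithm~\ref{alg:main} then trains in a dimension of that order.

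\begin{table}[ht]
\centering
\begin{tabular}{l||l}
\hline
Symbol & Meaning\\
\hline
$m,\ d,\ p$ & Number of examples, features and passes.\\
$n,\ \Lambda$ & $\varepsilon m$ and $\ln(1/\delta)$.\\
$a_k=\psi(k)/n$ & Cost of privacy in dimension $k$.\\
$\omega(v)$ & Cost of prediction noise of variance $v$.\\
$\tau_k,\ \rho$ & Spectral tail and spectral rate.\\
\hline
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\begin{algorithm}[ht]
\caption{Private Dimension Selection}\label{alg:select}
\begin{algorithmic}[1]
\State $k_0\gets\lceil\ln n\rceil$
\For{$k=k_0,\,2k_0,\,4k_0,\dots$}
\State $N_k\gets\lceil k/a_k\rceil$, \quad $\nu_k\gets N_k\,\omega^{-1}(a_k)$
\State Draw $N_k$ feature vectors $x$ from $S$ uniformly with replacement, and let $B_k=\sum xx^\top$.
\State Draw $Z_k$ from the Laplace distribution of scale $40k/k_0$.
\State \textbf{if} $D_{\nu_k}(B_k)+Z_k\le60k$ \textbf{then return} $K=k$
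\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Private Spectrum-Adaptive PSGD with $p$ Passes}\label{alg:main}
\begin{algorithmic}[1]
\State Obtain $K$ from Algorithm~\ref{alg:select}. Let $k=400K$, $T=pm$, and $\B=\{u\in\R^k:\|u\|\le2\}$.
\State Draw $P\in\R^{k\times d}$ with independent $N(0,1/k)$ entries, and let $z_i=\Pi(Px_i)$.
\State Let $f_i(u)=\tilde\phi(\ip{u}{z_i},y_i)$, with $\tilde\phi$ as in~\eqref{eq:smooth}.
\State $u_0\gets0$, \quad $\eta\gets\min\{1/\sqrt T,\ \varepsilon/(p\,\psi(k))\}$
\For{$j=1,\dots,J=\lfloor\log_2T\rfloor$}
\State $\bar u_j\gets\mathsf{PSGD}(u_{j-1},\,\lfloor T/2^j\rfloor,\,\eta/16^j)$ \Comment{black-box call}
\State $u_j\gets\Pi(\bar u_j+\kappa_j)$, where $\kappa_j\sim\mathsf{Noise}_k(\theta_j)$ and $\theta_j=8^{1-j}p\eta/\varepsilon$
\EndFor
\State \Return $\tilde w=P^\top u_J$
\end{algorithmic}
\end{algorithm}

The solver receives the smoothed loss
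\begin{equation}\label{eq:smooth}
\tilde\phi(t,y)=\frac{\sqrt T}{4}\int_{-2/\sqrt T}^{2/\sqrt T}\phi(t+\zeta,y)\,d\zeta ,
\end{equation}
whose derivative is a difference quotient of $\phi$. It is convex, $1$-Lipschitz and $(\sqrt T/2)$-smooth, and $|\tilde\phi-\phi|\le1/\sqrt T$. For the hinge loss it is the Huber SVM loss used in~\cite{CMS11,Wu17}. Since $\|z_i\|\le2$, the $f_i$ have $G=2$ and $H=2\sqrt T$ for every $P$. In particular $\eta\le2/H$.

The PSGD calls make at most $pm$ updates in total. Beyond these, the projection costs $O(mdk)$ operations, and each round of Algorithm~\ref{alg:select} needs the eigenvalues of one pilot matrix.

\subsection{Analysis}\label{sec:analysis}

Proofs not given here are in Appendix~\ref{app}.

\head{Overview of the Analysis}
A Gaussian projection to dimension $k$ can reproduce the predictions of a fixed model \emph{exactly} on a subspace of dimension $k/2$. Away from that subspace its error is unbiased, with variance proportional to the squared distance divided by $k$. This accounts for the term $\omega(\tau_k/k)$. Private optimization in dimension $k$ accounts for $a_k$.

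The main step is to find $k$. A noisy estimate of $\tau_k$ from the whole dataset has error about $1/n$, whereas the threshold $k\,\omega^{-1}(a_k)$ can be of order $k^3/n^2$. We use the effective dimension instead, because its sensitivity is $1$ at every scale $\nu$. A pilot of size $k/a_k$ with effective dimension $O(k)$ describes all but an $O(a_k)$ fraction of the data, and ignoring that fraction costs only $O(a_k)$. With this pilot size, the privacy costs of the rounds also form a geometric series.

\subsubsection{Privacy}

\begin{lemma}\label{lem:selpriv}
Algorithm~\ref{alg:select} is $(\varepsilon/2)$-DP.
\end{lemma}

\begin{theorem}\label{thm:priv}
Algorithm~\ref{alg:main} is $(\varepsilon,\delta)$-DP. In particular, it is $\varepsilon$-DP when run with $\delta=0$.
\end{theorem}

\begin{proof}
Fix $K$. The matrix $P$ and the permutations are then independent of the data, so we may fix them too. Each $f_i$ depends only on the $i$-th example, and each call uses it at most $p$ times. By Lemma~\ref{lem:sens}, given $u_{j-1}$, the vector $\bar u_j$ has sensitivity at most $4p\eta/16^j=2^{-j-1}\varepsilon\,\theta_j$. By Lemma~\ref{lem:op} the loop is $(\varepsilon/2,\delta)$-DP. Now compose with Lemma~\ref{lem:selpriv}.
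\end{proof}

\subsubsection{Projection and Its Dimension}

For an integer $k\ge1$ define
\[
\err_k=\min_{\dim V\le200k}\ \frac1m\sum_{i=1}^m\omega\big(\dist(x_i,V)^2/k\big),
\]
where $V$ ranges over linear subspaces of $\R^d$. Taking the span of the top $k$ eigenvectors of $\Sigma_S$ and applying Jensen's inequality gives
\begin{equation}\label{eq:errtail}
\err_k\le\omega(\tau_k/k)\le1 .
\end{equation}

\begin{lemma}[Risk due to Projection]\label{lem:sketch}
In Algorithm~\ref{alg:main}, conditionally on $K$,
\[
\E\min_{u\in\B}L_S(P^\top u)\le L_S^*+\err_K+\frac1n,
\qquad
\E\max_{u\in\B}\big|F(u)-L_S(P^\top u)\big|\le\frac1{\sqrt T}+\frac2n .
\]
\end{lemma}

The selected $K$ need not be sufficient, because a pilot can miss a few examples that carry much of the spectral tail. Such examples have little effect on $\err_K$, which is why the next lemma holds.

\begin{lemma}[Dimension Selection]\label{lem:select}
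On every dataset, Algorithm~\ref{alg:select} terminates almost surely, and
\[
\E[a_K+\err_K]\le C\Big(\rho(S)+\frac{\ln n}{n}\Big).
\]
\end{lemma}

\subsubsection{Convergence of Optimization}

The next lemma is essentially due to Nagaraj, Jain and Netrapalli~\cite{NJN19}. The one after it follows the localization argument of Feldman, Koren and Talwar~\cite{FKT20}. We prove both in the form we need.

\begin{lemma}[Multiple Passes]\label{lem:psgd}
If $\eta\le2/H$, then for all $T\ge1$ and $u,z\in\B$,
\[
\E F(\mathsf{PSGD}(u,T,\eta))-F(z)\le\frac{\|u-z\|^2}{2\eta T}+\frac52\,\eta G^2 .
\]
\end{lemma}

\begin{lemma}[Noisy Phases]\label{lem:phases}
In Algorithm~\ref{alg:main}, conditionally on $K$ and $P$,
\[
\E F(u_J)-\min_{\B}F\le C\Big(\frac1{\eta T}+\eta\Big)\le2C\Big(a_k+\frac1{\sqrt T}\Big).
\]
\end{lemma}

We can now prove the main upper bound.

\begin{theorem}[Convex Losses, Any Spectrum]\label{thm:main}
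For every dataset $S$ and every integer $p\ge1$, the output of Algorithm~\ref{alg:main} satisfies
\[
\E[L_S(\tilde w)]-L_S^*\le C\,LR\Big(\rho(S)+\frac{\ln(\varepsilon m)}{\varepsilon m}+\frac1{\sqrt{pm}}\Big).
\]
\end{theorem}

\begin{proof}
Condition on $K$. Use the second bound of Lemma~\ref{lem:sketch} to pass from $L_S(P^\top u_J)$ to $F(u_J)$, and again to pass from $\min_\B F$ to $\min_{u\in\B}L_S(P^\top u)$. Lemma~\ref{lem:phases} and the first bound of Lemma~\ref{lem:sketch} then give
\[
\E[L_S(\tilde w)\mid K]-L_S^*\le\err_K+O\Big(a_{400K}+\frac1{\sqrt T}+\frac1n\Big).
\]
Since $a_{400K}\le400a_K$, Lemma~\ref{lem:select} finishes the proof.
\end{proof}

\head{Remark}
Let $\delta=0$ and $L=R=1$. Since $\rho(S)\le d/(\varepsilon m)$, the bound for $p=1$ is already at most a constant times the bound of~\cite{Wu17}. The last term is negligible once $p\ge1/(m\rho(S)^2)$, and always for $p=m$. On data of rank $r$ the bound then becomes $O((r+\ln n)/n)$, whatever the value of $d$. This does not contradict the lower bound of BST14, which requires the output to lie in the ball.

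\subsubsection{Extensions}

\head{Fewer Passes for Smooth Losses}
For losses such as the logistic loss, a variance-reduced black box removes the last term of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:svrg}
If $b<\infty$, there is an $(\varepsilon,\delta)$-DP variant of Algorithm~\ref{alg:main} with expected excess risk at most $C\,LR\,(\rho(S)+\ln n/n)$, whose solver calls make $O((b+\ln m)\ln(bm))$ passes in expectation.
\end{proposition}

\head{Regularizers and Low Dimension}
The theorem of~\cite{Wu17} also allows a fixed regularizer and a convex hypothesis space other than a ball. Lemma~\ref{lem:phases} does not use the linear structure. So for any convex, $1$-Lipschitz, $b$-smooth losses on a closed convex subset of the unit ball, we can run the loop directly on that set. We take $k=d$, start anywhere in the set, and cap $\eta$ at $2/b$. The excess risk is $O(a_d+1/\sqrt{pm}+b/(pm))$. This recovers the known BST14 rates with enough passes, and avoids the term $\ln n/n$ when $d<\ln n$.

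\section{Optimality}\label{sec:opt}

For a spectrum $\blam$, let
\[
\mathcal S(\blam)=\{S:\ \lambda_{j+1}(S)\le\lambda_j\text{ for all }j\ge1\}.
\]
These are the datasets whose eigenvalues, after the largest, are bounded term by term by $\blam$. The lower bound uses one standard loss, Huber regression. In normalized form it is $\phi(t,y)=h(t-y)$, where
\[
h(t)=\begin{cases}bt^2/2,&|t|\le1/b,\\ |t|-1/(2b),&|t|>1/b,\end{cases}
\]
and $h(t)=|t|$ if $b=\infty$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\blam$ be any spectrum. If $\delta>0$, assume also that
\begin{equation}\label{eq:reg}
\lambda_j\ge8\Lambda/n\quad\text{for every integer }1\le j\le n\rho(\blam)/\Lambda .
\end{equation}
For the Huber loss and any $(\varepsilon,\delta)$-DP algorithm with output $\tilde w\in\R^d$, there is $S\in\mathcal S(\blam)$ such that
\[
\E[L_S(\tilde w)]-L_S^*\ge c\,LR\,\rho(\blam).
\]
\end{theorem}

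Every $S\in\mathcal S(\blam)$ has $\tau_{k+1}(S)\le\tau_k(\blam)$, and therefore $\rho(S)\le2\rho(\blam)$. Theorems~\ref{thm:main} and~\ref{thm:lower} thus give the following.

\begin{corollary}\label{cor:minimax}
For every spectrum, the minimax $\varepsilon$-DP excess risk over $\mathcal S(\blam)$, in the worst case over normalized losses, lies between $c\,\rho(\blam)$ and $C(\rho(\blam)+\ln n/n)$. One algorithm attains the upper bound for all spectra at once. The same holds for $\delta>0$ under~\eqref{eq:reg}.
\end{corollary}

\head{Example: Power Laws}
Let $d\ge m$ and $\lambda_j\asymp j^{-s}$ for $j\le m$, with $s>1$ fixed. Constants in this example may depend on $s$. Then $\tau_k/k\asymp k^{-s}$ for $k\le m/2$, and balancing $a_k$ against $\omega(k^{-s})$ gives the last column of Table~\ref{tab:rates}. For $\delta>0$ we take $n$ large and $\Lambda=n^{o(1)}$. Condition~\eqref{eq:reg} then holds, since it concerns only $j\lesssim n^{1/(s+1)}$, where $\lambda_j\gtrsim n^{-s/(s+1)}$.

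\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l||l|l|l|l}
\hline
 & Wu et al. & BST14 & Ignoring the spectrum & Ours (tight)\\
\hline
$\varepsilon$-DP, $b=O(1)$ & $d/(\varepsilon\sqrt m)$ & $d/n$ & $n^{-1/2}$ & $n^{-s/(s+1)}$\\
$\varepsilon$-DP, $b=\infty$ & --- & $d/n$ & $n^{-1/3}$ & $n^{-s/(s+2)}$\\
$(\varepsilon,\delta)$-DP, $b=O(1)$ & $\sqrt d/(\varepsilon\sqrt m)$ & $\sqrt d/n$ & $n^{-2/3}$ & $(\sqrt\Lambda/n)^{2s/(2s+1)}$\\
$(\varepsilon,\delta)$-DP, $b=\infty$ & --- & $\sqrt d/n$ & $n^{-1/2}$ & $(\sqrt\Lambda/n)^{s/(s+1)}$\\
\hline
\end{tabular}
\caption{Excess empirical risk for $\lambda_j\asymp j^{-s}$, with $n=\varepsilon m$ and $L=R=1$. Logarithms are omitted except in the last column, which assumes enough passes. The column before it replaces $\tau_k$ by $1$, as the usual Johnson--Lindenstrauss argument does; for $\delta>0$ these are the rates of~\cite{ABGMU22}. The upper bound in the bottom right entry is due to~\cite{Li22}, and~\cite{LPA25} studies population risk in the setting of the third row.}\label{tab:rates}
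\end{table}

\section{Related Work}\label{sec:related}

Output perturbation for convex ERM goes back to Chaudhuri, Monteleoni and Sarwate~\cite{CMS11}. It was analyzed for PSGD by Wu et al.~\cite{Wu17}, using the stability argument of~\cite{HRS16}. Feldman, Koren and Talwar~\cite{FKT20} introduced phased SGD and phased ERM. Bassily, Guzm\'an and Menart~\cite{BGM21} combined phases with scalar smoothing for non-smooth linear models, and Zhang et al.~\cite{ZTOH22} combined them with variance-reduced solvers. Our optimization layer assembles these ideas. Multi-pass convergence of PSGD is treated in~\cite{NJN19} and, without a Lipschitz assumption, in~\cite{Liu26}.

The closest results concern linear models with $\delta>0$. Jain and Thakurta~\cite{JT14} obtained dimension-free bounds, and Song et al.~\cite{SSTT21} obtained bounds in terms of the rank. Arora et al.~\cite{ABGMU22} proved nearly tight worst-case rates. Their algorithm already projects, trains, and returns $P^\top u$. Li et al.~\cite{Li22} bounded the risk of noisy SGD through the decay of restricted Lipschitz constants, which for linear models are at most $L\sqrt{\lambda_{k+1}}$. Their parameters are set using that decay. Lee, Park and Ahn~\cite{LPA25} used Gaussian projections for kernel learning under polynomial eigenvalue decay. They proved minimax population rates for the squared loss and for smooth losses with local strong convexity.

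Under $\varepsilon$-differential privacy, Kasiviswanathan and Jin~\cite{KJ16} used projections to obtain bounds in terms of Gaussian width, which grow with $d$ for the ball. Dimension-free margin bounds for classification appear in~\cite{BMS22,NUZ20}. These guarantees do not improve with the decay of the spectrum. The projection dimension is tuned privately to an unknown margin in~\cite{WZW25}.

Several of our proofs borrow familiar devices. Lemma~\ref{lem:sketch} splits a Gaussian matrix as in randomized low-rank approximation~\cite{HMT11}. Lemma~\ref{lem:selpriv} is a case of amplification by subsampling~\cite{BBG18}. The exchangeability step in Lemma~\ref{lem:select} comes from uniform sampling of leverage scores~\cite{CLMMPS15}. The lower bound uses fingerprinting~\cite{BUV14} with a conjugate prior~\cite{SU17}, and replicates examples to capture the dependence on $\delta$~\cite{SU16}. To our knowledge, the selection procedure and the spectrum-by-spectrum bounds of Theorems~\ref{thm:main} and~\ref{thm:lower} are new.

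\section{Conclusion and Future Work}\label{sec:concl}

For convex linear models, the cost of $\varepsilon$-differential privacy is determined by the tails of the feature spectrum, and it can be attained around an unmodified SGD routine. Unlike the algorithm of Wu et al., ours perturbs logarithmically many outputs instead of one. We have not evaluated it experimentally, and we make no new claim about their strongly convex theorem.

Three questions remain. Our bounds differ by an additive $\ln n/n$, which matters only when a dimension below $\ln n$ is sufficient. Can this term be removed? Condition~\eqref{eq:reg} excludes some spectra when $\delta>0$. What is the rate for those? Finally, can the optimal rate be reached in a constant number of passes when it is below $1/\sqrt m$?

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:selpriv}}

We have $D_\nu(B)=d-\nu\tr(B+\nu I)^{-1}$. The Sherman--Morrison formula gives
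\begin{equation}\label{eq:Dsens}
D_\nu(B+xx^\top)-D_\nu(B)=\frac{\nu\,x^\top(B+\nu I)^{-2}x}{1+x^\top(B+\nu I)^{-1}x}\in[0,1].
\end{equation}
So replacing one pilot vector changes $D_{\nu_k}(B_k)$ by at most $1$. It therefore changes the density of $D_{\nu_k}(B_k)+Z_k$ by a factor of at most $e^{\varepsilon_k}$, where $\varepsilon_k=k_0/(40k)\le1$.

Let $S$ and $S'$ differ at index $i$. Generate the pilot by drawing $N_k$ uniform indices from $[m]\setminus\{i\}$, and then replacing each by $i$ independently with probability $1/m$. The number of replacements $X\sim\mathrm{Bin}(N_k,1/m)$ is independent of the first draw. Let $q_0$ be the density of the noisy statistic computed from the first draw, which is the same for $S$ and $S'$. The true densities under $S$ and $S'$ both lie between $q_0\,\E e^{-\varepsilon_kX}$ and $q_0\,\E e^{\varepsilon_kX}$. Moreover,
\[
\E e^{-\varepsilon_kX}\ge e^{-\varepsilon_kN_k/m},\qquad
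\E e^{\varepsilon_kX}\le e^{(e-1)\varepsilon_kN_k/m}.
\]
Thus round $k$ is $(e\,\varepsilon_kN_k/m)$-DP.

Since $k_0\le2\ln n\le\Lambda$, we have $N_k\le2k/a_k\le2n\sqrt{k/k_0}$. The total over all rounds is therefore at most
\[
\frac{e\,\varepsilon}{20}\sum_{l\ge0}2^{-l/2}<\frac\varepsilon2 .
\]
Each event $\{K=k\}$ depends on finitely many rounds, so composition applies. Almost sure termination is shown in Lemma~\ref{lem:select}. \qed

\subsection{Proof of Lemma~\ref{lem:sketch}}

Let $w^*$ attain $L_S^*$ and let $V$ attain $\err_K$. For the first bound we may assume $w^*\ne0$. The space $W=V+\mathrm{span}(w^*)$ has dimension $r\le k/2+1$. By rotation invariance, take $W$ to be spanned by the first $r$ coordinates and $w^*$ to be a multiple of the first basis vector. Split $P=[P_1,P_2]$ accordingly, regard $w^*$ as a vector in $\R^r$, and put
\[
u=P_1(P_1^\top P_1)^{-1}w^*,\qquad\text{so that}\qquad P_1^\top u=w^* .
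\]
The $(1,1)$ entry of $(P_1^\top P_1)^{-1}$ is the reciprocal of the squared distance from the first column of $P_1$ to the span of the others. Hence $\|u\|^2$ is distributed as $k\|w^*\|^2/\chi^2_{k-r+1}$. The standard tail bound $\Pr[\chi^2_l\le l/2]\le e^{-l/16}$ gives
\[
\Pr[\|u\|>2]\le\Pr[\chi^2_{k/2}\le k/4]\le e^{-k/32}\le1/n .
\]

Condition on $P_1$ with $\|u\|\le2$. Then $\ip{P^\top u}{x_i}-\ip{w^*}{x_i}$ is a centered Gaussian with variance
\[
\|u\|^2\dist(x_i,W)^2/k\le\dist(x_i,V)^2/K .
\]
By~\eqref{eq:prednoise}, the conditional expectation of $L_S(P^\top u)$ is at most $L_S^*+\err_K$. If instead $\|u\|>2$, use the point $0\in\B$, for which $L_S(0)\le L_S^*+1$. This proves the first bound.

For the second, every $u\in\B$ satisfies
\[
|F(u)-L_S(P^\top u)|\le\frac1{\sqrt T}+\frac2m\sum_i(\|Px_i\|-2)_+ .
\]
Gaussian concentration gives $\Pr[\|Px_i\|>1+t]\le e^{-kt^2/2}$. Hence $\E(\|Px_i\|-2)_+\le\int_1^\infty e^{-kt^2/2}dt\le e^{-k/2}\le1/n$. \qed

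\subsection{Proof of Lemma~\ref{lem:select}}

Here $k$ ranges over $k_0,2k_0,4k_0,\dots$, and $D_k=D_{\nu_k}(B_k)$. Let $k^*$ be the smallest sufficient value in this sequence. Either $k^*=k_0$, or $k^*/2$ is not sufficient. By~\eqref{eq:suff},
\[
a_{k^*}\le\max\{k_0/n,\ 2\rho(S)\}.
\]
It suffices to prove $\E[a_K+\err_K]=O(a_{k^*})$. Note that $\Pr[Z_k>40k]=\Pr[Z_k<-40k]\le1/(2n)$.

\emph{Stopping late is unlikely.} Let $k\ge k^*$, and let $V_k$ be spanned by the top $\min\{k,d\}$ eigenvectors of $\Sigma_S$. The eigenvalues of $B_k$ after the $k$-th sum to at most $\sum_x\dist(x,V_k)^2$, where $x$ runs over the pilot. This sum has mean $N_k\tau_k$. Therefore
\[
\E D_k\le k+\frac{N_k\tau_k}{\nu_k}=k+\frac{\tau_k}{\omega^{-1}(a_k)}\le2k .
\]
Round $k$ fails to stop only if $D_k>20k$ or $Z_k>40k$. This has probability at most $1/10+1/(2n)\le1/5$. The rounds are independent, so $\Pr[K\ge2^lk^*]\le5^{-l}$. The algorithm thus terminates almost surely, and
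\[
\E a_K\le a_{k^*}\sum_{l\ge0}(2/5)^l\le2a_{k^*}.
\]

\emph{Stopping early costs little.} We claim that every $k$ satisfies
\begin{equation}\label{eq:early}
\Pr[D_k\le100k]\cdot\err_k\le809\,a_k .
\end{equation}
Drop the subscript from $B_k$, $\nu_k$, $N_k$ and $a_k$. Let $V$ be spanned by the eigenvectors of $B$ with eigenvalue above $\nu$. Each contributes more than $1/2$ to $D_k$. On the event $D_k\le100k$ we thus have $\dim V\le200k$, and so
\[
\err_k\le\E_x\,\omega\big(\dist(x,V)^2/k\big),
\]
where $x$ is one further independent uniform draw from the features of $S$.

Let $\xi=x^\top(B+\nu I)^{-1}x$. Then $\dist(x,V)^2\le2\nu\xi=2N\xi\,\omega^{-1}(a)$. By~\eqref{eq:omega} and $Na\le2k$,
\[
\omega\big(\dist(x,V)^2/k\big)\le a\max\{1,\,2N\xi/k\}\le a+4\xi .
\]
The left side is also at most $1$. With $B^+=B+xx^\top$, it is therefore at most
\[
a+4\min\{1,\xi\}\le a+\frac{8\xi}{1+\xi}=a+8\,x^\top(B^++\nu I)^{-1}x .
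\]
By~\eqref{eq:Dsens}, $D_k\le100k$ implies the event $E^+=\{D_\nu(B^+)\le101k\}$. The $N+1$ vectors forming $B^+$ are exchangeable, and $E^+$ is symmetric in them. Hence
\[
\E\big[\mathbf 1_{E^+}\,x^\top(B^++\nu I)^{-1}x\big]
=\frac{\E[\mathbf 1_{E^+}D_\nu(B^+)]}{N+1}\le\frac{101k}{N+1}\le101a .
\]
This proves~\eqref{eq:early}.

If $K=k$, then $D_k\le100k$ or $Z_k<-40k$. Since $\err_k\le1$ and $1/n\le a_k$, we get $\Pr[K=k]\,\err_k\le810a_k$. For $k\ge k^*$, \eqref{eq:errtail} gives $\err_k\le\omega(\tau_{k^*}/k^*)\le a_{k^*}$. Finally, because $a_{2k}\ge\sqrt2\,a_k$,
\[
\E\,\err_K\le a_{k^*}+810\sum_{k<k^*}a_k=O(a_{k^*}).
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:psgd}}

Convexity and non-expansiveness of $\Pi$ give
\[
2\eta\big(f_{i_t}(v_t)-f_{i_t}(z)\big)\le\|v_t-z\|^2-\|v_{t+1}-z\|^2+\eta^2G^2 .
\]
Also $\E f_{i_t}(z)=F(z)$. After summing over $t$ and using convexity of $F$, it remains to show that $\E F(v_t)\le\E f_{i_t}(v_t)+2\eta G^2$.

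Condition on the earlier passes. Let $\pi$ be the current permutation, and suppose step $t$ is at position $q$. For any position $q'$, let $\pi'$ be $\pi$ with positions $q$ and $q'$ exchanged. The two orders differ in at most one position before $q$, so $\|v_t(\pi)-v_t(\pi')\|\le2\eta G$ by Lemma~\ref{lem:sens}. Since $\pi'$ is also uniform,
\[
\E f_{\pi(q')}(v_t(\pi))=\E f_{\pi(q)}(v_t(\pi'))\le\E f_{\pi(q)}(v_t(\pi))+2\eta G^2 .
\]
Averaging over $q'$ gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:phases}}

Let $\bar u_0$ minimize $F$ on $\B$. For $j\ge1$ we have $\bar u_j\in\B$, so $\|u_j-\bar u_j\|\le\|\kappa_j\|$. By~\eqref{eq:noise} and $p\eta\psi(k)\le\varepsilon$,
\[
\E\|u_j-\bar u_j\|^2\le256\cdot64^{-j}.
\]
This also holds for $j=0$, since $\|u_0-\bar u_0\|\le2$.

Condition on the first $j-1$ phases and apply Lemma~\ref{lem:psgd} with $z=\bar u_{j-1}$. As $\lfloor T/2^j\rfloor\ge T/2^{j+1}$ and $G\le2$,
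\[
\E[F(\bar u_j)-F(\bar u_{j-1})]\le\frac{256\cdot64^{1-j}\cdot32^j}{\eta T}+\frac{10\eta}{16^j}
=\frac{2^{14-j}}{\eta T}+\frac{10\eta}{16^j}.
\]
The last perturbation costs $\E[F(u_J)-F(\bar u_J)]\le32\cdot8^{-J}\le64/T\le64/(\eta T)$. Summing proves the first inequality. The second follows from $1/(\eta T)=\max\{1/\sqrt T,a_k\}$ and $\eta\le1/\sqrt T$. \qed

\subsection{Proof of Proposition~\ref{prop:svrg}}

Choose $k$, $P$ and $z_i$ as before, and output $0$ if $a_k>1$. Otherwise use $\phi$ in place of $\tilde\phi$, so that $G=2$ and $H=4b$. For $j=1,\dots,J=\lceil\log_2m\rceil$, let $u_j^*$ minimize
\[
F_j(u)=F(u)+\frac{\gamma_j}2\|u-u_{j-1}\|^2,\qquad\gamma_j=32^ja_k,
\]
on $\B$. Compute $\bar u_j\in\B$ at distance at most $\zeta_j=1/(32^jm)\le1/(\gamma_jm)$ from $u_j^*$. Perturb and project it as before, now with $\theta_j=12\cdot16^{-j}/\psi(k)$.

\emph{Privacy.} Changing one example changes $F_j$ by a $(4/m)$-Lipschitz function. By strong convexity, $u_j^*$ moves by at most $4/(\gamma_jm)$. For any fixed coins of the solver, $\bar u_j$ therefore has sensitivity at most $6/(\gamma_jm)=2^{-j-1}\varepsilon\theta_j$. The proof of Theorem~\ref{thm:priv} applies. Only the model is published, not the running time.

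\emph{Risk.} Let $\bar u_0$ minimize $F$ on $\B$. By~\eqref{eq:noise}, $\E\|u_j-\bar u_j\|^2\le576\cdot256^{-j}$ for all $j\ge0$. From $F_j(u_j^*)\le F_j(\bar u_{j-1})$ we obtain
\[
\E[F(\bar u_j)-F(\bar u_{j-1})]\le\frac{\gamma_j}2\,\E\|u_{j-1}-\bar u_{j-1}\|^2+2\zeta_j=O(8^{-j}a_k).
\]
The last perturbation costs $O(1/m)$. So Lemmas~\ref{lem:sketch} and~\ref{lem:phases} hold without the terms $1/\sqrt T$, and the proof of Theorem~\ref{thm:main} gives the stated risk.

\emph{Passes.} Let $Q_j=1+4b/\gamma_j$. The projected gradient map $u\mapsto u^+$ for $F_j$, with step $1/(4b+\gamma_j)$, is $(1-1/Q_j)$-Lipschitz and fixes $u_j^*$. Hence
\[
\|u-u_j^*\|\le Q_j\|u-u^+\|\le2Q_j\|u-u_j^*\| .
\]
Run Prox-SVRG from $u_{j-1}$, and stop after the first stage at which $Q_j\|u-u^+\|\le\zeta_j$. This test takes one pass and certifies the required distance.

For an average of $m$ convex $H$-smooth functions plus a $\gamma$-strongly convex proximal term, each stage of Prox-SVRG uses $O(m+H/\gamma)$ gradients and multiplies the expected optimality gap by a fixed constant below $1$~\cite{XZ14}. The initial gap is at most $8$. The test succeeds once the gap is at most $\gamma_j\zeta_j^2/(8Q_j^2)\ge(bm)^{-O(1)}$. By Markov's inequality, this takes $O(\ln(bm))$ stages in expectation. Since $a_k\ge1/m$, each stage costs $O(1+b/32^j)$ passes. Summing over $j$ proves the claim. \qed

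\subsection{Proof of Theorem~\ref{thm:lower}}

Put $c_0=10^{-14}$, $r=\min\{d,m\}$ and $\rho=\rho(\blam)$. Let $k$ be the largest integer that is not sufficient, with $k=0$ if there is none. Then $k<r$, and $\rho\le2a_{k+1}$ by~\eqref{eq:suff}.

\emph{Small $k$.} Suppose $k<1/c_0$, so that $\rho\le2/(c_0n)$. Let $S_\pm$ consist of $t=\lfloor1/\varepsilon\rfloor$ copies of $(e_1,\pm1)$, padded with $(0,0)$. Both datasets lie in $\mathcal S(\blam)$ and have $L_S^*=0$. Let $p_\pm$ be the probability that $\pm\tilde w_1\le0$ on input $S_\pm$. Group privacy gives $1-p_-\le e\,p_++1/2$, so one of $p_\pm$ is at least $1/8$. Since $h(1)\ge1/2$, the corresponding excess risk is at least $t/(16m)\ge1/(32n)$. This proves the theorem in this case.

\emph{Parameters.} From now on $m>k\ge1/c_0$. Then $a_k\le\rho\le4a_k$ and $a_k<\omega(\tau_k/k)\le1$. Define
\[
\varepsilon'=\min\{c_0k,\Lambda/4\}\ge1,\qquad
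g=\big\lfloor\sqrt{c_0k/\varepsilon'}\big\rfloor,\qquad
t=\lfloor\varepsilon'/\varepsilon\rfloor,\qquad
\alpha=gt/m .
\]
Both $g$ and $t$ are at least $1$, and $g=1$ when $\delta=0$. Since $c_0\min\{k,\Lambda\}\le\varepsilon'\le\min\{k,\Lambda\}$,
\begin{equation}\label{eq:alpha}
c_0a_k/4\le\alpha\le\sqrt{c_0}\,a_k .
\end{equation}

Let $\lambda_*=\omega^{-1}(\alpha/12)$, so that $\tau_k>k\lambda_*$. We have $\sum_j\min\{\lambda_j,\lambda_*\}\ge k\lambda_*$. Indeed, if $\lambda_k\ge\lambda_*$ then the first $k$ terms suffice, and otherwise the terms after the $k$-th sum to $\tau_k$. Put
\[
q=\min\{r,\lfloor m/800\rfloor\},\qquad
\sigma_j=\min\{\lambda_{j+g-1},\lambda_*\}\ \ (j\le q),\qquad
Q=\sum_{j\le q}\sigma_j\le1 .
\]
Dropping the first $g-1\le k/2$ terms leaves a sum of at least $k\lambda_*/2$. The remaining sequence is non-increasing with at most $r$ nonzero terms, and $q\ge r/1600$. Therefore
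\begin{equation}\label{eq:Q}
Q\ge k'\lambda_*,\qquad k':=k/3200 .
\end{equation}
All features below are supported on the first $q$ coordinates. Write $\|w\|_\sigma^2=\sum_{j\le q}\sigma_jw_j^2$.

The dataset has two parts. Fixed examples penalize every output with large $\|w\|_\sigma$. Hidden examples reward correlation with directions that a private algorithm cannot find.

\emph{Fixed examples.} Let $N=\lceil m/2\rceil\ge400q$. There is $A\in\{\pm1\}^{N\times q}$ with
\[
\|A\|_{\mathrm{op}}\le3\sqrt N,\qquad \|Ay\|_1\ge\tfrac12N\|y\|\quad\text{for all }y\in\R^q .
\]
To see this, choose $A$ uniformly at random. Comparison with a Gaussian matrix gives $\E\|A\|_{\mathrm{op}}\le\sqrt{\pi/2}\,(\sqrt N+\sqrt q)<1.4\sqrt N$. Symmetrization and contraction~\cite{Ver18} give
\[
\E\sup_{\|y\|\le1}\frac{\E\|Ay\|_1-\|Ay\|_1}{N}\le2\sqrt{q/N}\le0.1 .
\]
The supremum is non-negative. By Markov's inequality, with positive probability it is at most $0.2$ and also $\|A\|_{\mathrm{op}}\le3\sqrt N$. Khintchine's inequality $\E\|Ay\|_1\ge N\|y\|/\sqrt2$~\cite{Sz76} completes the argument.

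The first $N$ examples have features $x_i=\frac14(A_{ij}\sqrt{\sigma_j})_{j\le q}$ and label $0$. Their contributions $\Sigma_0$ to $\Sigma_S$ and $L_0$ to $L_S$ satisfy
\begin{equation}\label{eq:anchor}
\Sigma_0\preceq\tfrac12\diag(\sigma),\qquad
\tfrac14\,\omega\big(\|w\|_\sigma^2/64\big)\le L_0(w)\le\omega\big(\|w\|_\sigma^2\big).
\end{equation}
The first bound follows from $\|A\|_{\mathrm{op}}\le3\sqrt N$. The others use $\frac12\omega(z^2)\le h(z)\le\omega(z^2)$. For the lower bound, convexity of $h$ gives $L_0(w)\ge\frac12h(\|w\|_\sigma/8)$. For the upper bound, concavity of $\omega$ gives $L_0(w)\le\omega(w^\top\Sigma_0w)$.

\emph{Hidden examples.} Draw $\pi_1,\dots,\pi_q$ independently and uniformly from $[-1,1]$. Given $\pi$, draw independent signs $\xi_{ij}$ with mean $\pi_j$, for $i\le g$ and $j\le q$. Let
\[
v_i=\big(\xi_{ij}\sqrt{\sigma_j/Q}\big)_j,\qquad
\bar v=\frac1g\sum_iv_i,\qquad
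\mu=\big(\pi_j\sqrt{\sigma_j/Q}\big)_j .
\]
Then $\|v_i\|=1$, $\|\mu\|\le1$ and $\E\ip{\mu}{\bar v}=1/3$. Add $t$ copies of each $(v_i,2)$, which fit by~\eqref{eq:alpha}, and pad with $(0,0)$. This defines a random dataset $S$.

We have $h(z-2)\ge h(2)-z$ for all $z$, with equality for $z\le1$. Hence
\begin{equation}\label{eq:LS}
L_S(w)\ge L_0(w)+\alpha h(2)-\alpha\ip{w}{\bar v},\qquad\text{with equality if }\|w\|\le1 .
\end{equation}
If $\|\tilde w\|_\sigma>800\sqrt{\lambda_*}$, then \eqref{eq:anchor} and~\eqref{eq:omega} give
\[
L_S(\tilde w)\ge L_0(\tilde w)\ge25\,\omega(\lambda_*)>2\alpha\ge L_S(0).
\]
Let $w=0$ in that case, and $w=\tilde w$ otherwise. This post-processing preserves privacy and does not increase the loss. By~\eqref{eq:Q},
\[
\|w\|_\sigma/\sqrt Q\le M:=800/\sqrt{k'}<0.005 .
\]
By Cauchy--Schwarz, $|\ip{w}{v_i}|$ and $|\ip{w}{\mu}|$ are at most $M\sqrt q\le M\sqrt m/2$. Also $\|\mu\|_\sigma^2\le\lambda_*$, so $L_0(\mu)\le\alpha/12$. Applying~\eqref{eq:LS} to $w$ and to $\mu$ gives
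\begin{equation}\label{eq:Z}
L_S(\tilde w)-L_S^*\ge Z:=\alpha\big(\ip{\mu}{\bar v}-\ip{w}{\bar v}-\tfrac1{12}\big).
\end{equation}

\emph{Privacy limits the correlation.} Laplace's rule of succession gives $\E[\mu\mid\xi]=\frac g{g+2}\bar v$. Given $\xi$, the output $w$ is independent of $\pi$. With $Y_i=\ip{w}{v_i-\mu}$, it follows that
\begin{equation}\label{eq:finger}
\E\ip{w}{\bar v}=\frac{g+2}{2g}\sum_{i=1}^g\E Y_i .
\end{equation}
Fix $i$. Let $w'$ be the post-processed output when all $t$ copies of $v_i$ are replaced by copies of a fresh draw with the same $\pi$. Given $\pi$, the vector $w'$ is independent of $v_i$. Hoeffding's inequality gives $\Pr[\ip{w'}{v_i-\mu}>zM]\le e^{-z^2/2}$ for $z>0$.

The two datasets differ in at most $t$ examples. We have $t\varepsilon\le\varepsilon'$ and $te^{\varepsilon'}\delta\le m\delta^{3/4}\le m^{-1/2}$. Group privacy, applied conditionally on $\pi$ and both datasets, yields
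\[
\Pr[Y_i>zM]\le e^{\varepsilon'-z^2/2}+m^{-1/2}.
\]
Since $Y_i\le M\sqrt m$, integration gives
\[
\E Y_i\le M\Big(\sqrt{2\varepsilon'}+\int_{\sqrt{2\varepsilon'}}^\infty e^{\varepsilon'-z^2/2}\,dz+1\Big)\le4M\sqrt{\varepsilon'} .
\]
By~\eqref{eq:finger} and $g\sqrt{\varepsilon'}\le\sqrt{c_0k}$,
\[
\E\ip{w}{\bar v}\le6gM\sqrt{\varepsilon'}\le4800\sqrt{3200\,c_0}<\tfrac1{16}.
\]
Therefore $\E Z\ge\alpha(\frac13-\frac1{16}-\frac1{12})=3\alpha/16$.

\emph{The spectrum of $S$.} We show that $S\in\mathcal S(\blam)$ with probability at least $1-1/m$. The matrix $\Sigma_S=\Sigma_0+\frac tm\sum_iv_iv_i^\top$ is an update of $\Sigma_0$ of rank at most $g$. For $j\ge g$, interlacing and~\eqref{eq:anchor} give
\[
\lambda_{j+1}(S)\le\lambda_{j+1-g}(\Sigma_0)\le\lambda_j .
\]
If $g=1$, and in particular if $\delta=0$, nothing more is needed.

Suppose $g\ge2$. Then $\varepsilon'=\Lambda/4$ and $c_0k\ge\Lambda$. Also $g\le\sqrt{k/\Lambda}=na_k/\Lambda\le n\rho/\Lambda$. Condition~\eqref{eq:reg} thus gives $\lambda_g\ge8\Lambda/n\ge32t/m$. Let $U$ have columns $v_i-\mu$. If $\|U\|_{\mathrm{op}}\le4$, then every unit vector $y\perp\mu$ satisfies
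\[
y^\top\Sigma_Sy\le\sigma_1/2+16t/m\le\lambda_g .
\]
In that case $\lambda_{j+1}(S)\le\lambda_2(S)\le\lambda_g\le\lambda_j$ for $1\le j<g$, as required.

To bound $\|U\|_{\mathrm{op}}$, condition on $\pi$ and fix a unit vector $y\in\R^g$. Then $\|Uy\|^2=\sum_j(\sigma_j/Q)X_j^2$, where the $X_j=\sum_iy_i(\xi_{ij}-\pi_j)$ are independent. Hoeffding's lemma gives $\E e^{zX_j}\le e^{z^2/2}$ for all $z$, and hence $\E e^{X_j^2/4}\le\sqrt2$. By~\eqref{eq:Q}, the numbers $k'\sigma_j/Q$ are at most $1$, and they sum to $k'$. Jensen's inequality gives $\E e^{k'\|Uy\|^2/4}\le2^{k'/2}$, so $\Pr[\|Uy\|>2]\le e^{-k'/2}$. Take a union bound over a $\frac12$-net of the unit sphere of size at most $5^g$. Since $g\le c_0k$,
\[
\Pr[\|U\|_{\mathrm{op}}>4]\le5^ge^{-k'/2}\le e^{-c_0k}\le e^{-\Lambda}\le1/m .
\]

\emph{Conclusion.} We always have $Z\le\alpha(1+M\sqrt m)$. Datasets outside $\mathcal S(\blam)$ therefore contribute at most $\alpha(1+M\sqrt m)/m\le\alpha/16$ to $\E Z$. By~\eqref{eq:Z},
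\[
\E\big[\mathbf 1\{S\in\mathcal S(\blam)\}\,(L_S(\tilde w)-L_S^*)\big]\ge\alpha/8 .
\]
Some $S\in\mathcal S(\blam)$ thus has expected excess risk at least $\alpha/8$. By~\eqref{eq:alpha}, this is at least $c_0\,\rho/128$. \qed

\end{document}
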